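# Blum's Network Revisited: for three-bit parity, symmetric weights create local minima that widening does not remove

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sprinkhuizen-Kuyper and Boers showed that the points which Blum took for local minima of his symmetric XOR network are saddle points. We examine how far this result extends, for logistic units, squared error, finite weights and two distinct desired outputs in $(0,1)$. Blum's network does have non-global local minima. We find all of them, and each of Blum's saddle points is a limit of such minima. For XOR they disappear when a second block of hidden units is added. For three-bit parity, however, the symmetric network has non-global local minima for every number $m\ge2$ of blocks, and the same holds for five or more bits. For three bits the symmetry is the sole cause: we prove that neither the unrestricted network with at least three hidden units nor the cyclic convolutional network with at least three filters has a local minimum with positive error.*

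## Introduction

Blum [2] studied an XOR network whose two hidden units share their weights, and announced a manifold of local minima with positive error. Sprinkhuizen-Kuyper and Boers [8] proved that this manifold consists of saddle points. Later they [9] and Hamey [6] showed that the unrestricted 2-2-1 XOR network has no finite local minimum with positive error. We call such a minimum a *bad minimum*. Local minima need not be strict, and all weights in this paper are finite.

These results do not say whether the symmetric network has bad minima elsewhere, since a restriction on the weights can remove every direction of descent. The question matters beyond XOR. Blum's hidden layer, with one weight on the diagonal and another off the diagonal, is the standard permutation-equivariant layer [11]. One may also hope that any minima caused by the restriction vanish when enough copies of the layer, which we call *blocks*, are used in parallel.

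We show that this hope is justified for XOR and false for three-bit parity. Table 1 lists the results. For every $m\ge3$, the three-bit rows give three nested networks with the same $3m$ hidden units. All three can solve the problem exactly, and only Blum's has bad minima.

**Table 1: Existence of bad minima for $n$-bit parity**

| $n$ | Network | Bad minima | Theorem |
|---|---|---|---|
| 2 | Blum's, one block | yes, all determined | 1 |
| 2 | Blum's, $m\ge2$ blocks | no | 1 |
| 3, or $\ge5$ | Blum's, $m\ge2$ blocks | yes | 2 |
| 3 | convolutional, $m\ge3$ filters | no | 3 |
| 3 | unrestricted, $h\ge3$ hidden units | no | 3 |

The closest recent work is that of Xie and Smidt [10], who ask whether equivariance constraints themselves obstruct training. They prove that such constraints force a second minimum under several hypotheses, including non-degeneracy and a confinement condition that regularization provides. They show experimentally that this minimum can be non-global and that relaxing the constraints can lead out of it. Non-global minima in arbitrarily wide *unrestricted* sigmoid networks were constructed, for training sets chosen for that purpose, by Petzka and Sminchisescu [7] and by Ding, Li and Sun [3]. We know of no earlier problem for which an equivariant sigmoid network is proved to have non-global minima at all large widths while the unrestricted network is proved to have none. The extension of the XOR theorem of [6, 9] to three bits also appears to be new.

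Two ideas come from earlier work. Fukumizu and Amari [5] observed that a hidden unit with a definite second order contribution can be duplicated without destroying a minimum; see also [4, 7]. The device of moving along a set of constant error until a direction of descent appears is familiar from the same papers.

## What goes wrong when weights are shared?

Consider three inputs $\pm1$, and a hidden unit with a fixed weight from the first input and small weights $u_2,u_3$ from the others. To leading order, its correlation with parity is a multiple of $u_2u_3$. This product takes both signs, which suggests a saddle point. Blum's symmetry imposes $u_2=u_3$ and turns the product into a square. If all these squares enter the error with a positive sign, further blocks only add further positive terms.

The longer part of the work is to show that, without this restriction, no bad minimum of any kind exists.

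## The networks and their error

We code the bits 0 and 1 as $1$ and $-1$. This is an invertible linear change of the weights in each network below, so it does not affect local minima. Put $\chi(x)=x_1\cdots x_n$. The desired output $t(x)$ is $t_1$ if $\chi(x)=1$ and $t_2$ otherwise, where throughout
$$0<t_1,t_2<1,\qquad t_1\ne t_2 .$$
With $\sigma(a)=1/(1+e^{-a})$, the output is $\sigma(A(x))$ and the error is
$$E=\tfrac12\sum_{x\in\{-1,1\}^n}\bigl(\sigma(A(x))-t(x)\bigr)^2 .$$
We write $\langle f\rangle$ for the average of $f$ over the patterns, and $f\perp f'$ if $\langle ff'\rangle=0$.

*Blum's network with $m$ blocks*, $B(n,m)$, is given by
$$A(x)=c+\sum_{j=1}^m v_j\,g(x;b_j,\alpha_j,\beta_j),\qquad g(x;b,\alpha,\beta)=\sum_{i=1}^n\sigma\Bigl(b+\alpha x_i+\beta\sum_{l\ne i}x_l\Bigr).$$
The network of [2, 8] is $B(2,1)$. In the notation used there, $w=v$ and $L=-c$. The condition $w_1=w_2=0$ means $\alpha=\beta=0$, and in that case $L_1=-b$.

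For a group $G$ of permutations of the inputs, the network $N(G,h)$ is given by
$$A(x)=\sum_{\pi\in G}F(\pi x),\qquad F=c+\sum_{j=1}^h v_j\sigma(a_j),\qquad a_j(x)=b_j+\sum_{i=1}^n u_{ji}x_i ,$$
with all weights of $F$ independent. The trivial group gives the unrestricted $n$-$h$-1 network. The cyclic group $C_n$ gives the convolutional network with $h$ filters. Up to a rescaling of $c$, the network $B(2,m)$ equals $N(C_2,m)$, and $B(3,m)$ is $N(C_3,m)$ with the restriction $u_{j2}=u_{j3}$.

We use the abbreviations
$$\bar t=\tfrac12(t_1+t_2),\quad \tau=\tfrac12(t_2-t_1),\quad q=\bar t(1-\bar t),\quad A^*=\sigma^{-1}(\bar t),\quad E_0=2^{n-1}\tau^2 .$$
Thus $E_0$ is the error of the best constant output. Put also
$$K_{1}=t_2(1-t_2)+\tau^2,\qquad K_{-1}=t_1(1-t_1)+\tau^2 .$$
These positive numbers equal $q\pm\tau(1-2\bar t)$. Since $t=\bar t-\tau\chi$, Taylor expansion in $D=A-A^*$ gives
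$$E-E_0=q\sum_x\Bigl(\tau\chi(x)D(x)+\tfrac12K_{\chi(x)}D(x)^2\Bigr)+O(\|D\|^3). \tag{1}$$
Hence there is a $\delta>0$ such that, for all sufficiently small $D$,
$$E-E_0\ \ge\ 2^nq\bigl(\tau\langle\chi D\rangle+\delta\langle D^2\rangle\bigr). \tag{2}$$

In $B(n,m)$ the value $E_0$ is never the global minimum. Indeed, blocks with $\alpha=\beta$ approximate the threshold functions of $\sum_i x_i$, up to a factor $n$. Together with the constants they therefore span the $(n+1)$-dimensional space of all functions of $\sum_i x_i$. This space contains $\chi$, so some block has $\langle\chi g\rangle\ne0$. By (1), $A=A^*+vg$ has error below $E_0$ for small $v$ of the appropriate sign. The spanning property also shows that $E=0$ is attained when $m\ge n$.

## Conditions that a bad minimum must satisfy

This section concerns $N(G,h)$ with $n\ge2$. A *unit* is one of the $h$ sigmoids in $F$, and unit $j$ *uses* $x_i$ if $u_{ji}\ne0$. Let
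$$r(x)=\bigl(\sigma(A(x))-t(x)\bigr)\sigma'(A(x)).$$
Then $r\not\equiv0$ if $E>0$. Since $r$ is invariant under $G$, we have $dE=2^n|G|\langle r\,dF\rangle$. In a stationary point, therefore,
$$r\perp 1,\qquad r\perp\sigma(a_j),\qquad r\perp v_j\sigma'(a_j),\qquad r\perp v_jx_i\sigma'(a_j). \tag{3}$$

A *neutral move* is a change of the weights that leaves $F$ unchanged on all patterns. A sufficiently small neutral move takes a bad minimum to a bad minimum with the same $r$, so (3) still holds after the move.

**Lemma 1.** *Let $a$ range over a non-empty open set of affine functions on $\{-1,1\}^d$. Then the functions $\sigma(a)$ span all functions on $\{-1,1\}^d$, and so do the functions $\sigma'(a)$.*

*Proof.* If $\rho\perp\sigma(a)$ on an open set of $a$, then by analyticity this holds for all $a$. Fix a pattern $x^0$, take $a(x)=k(x\cdot x^0-d)$ and let $k\to\infty$. This gives $\rho(x^0)=0$. The same argument applies to $\sigma'$. ∎

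**Lemma 2.** *In a bad minimum of $N(G,h)$ the following hold, for any numbering of the inputs.*

*(a) Every $v_j$ is non-zero, and $r\sigma'(a_j)$ is orthogonal to $1,x_1,\dots,x_n,e^{a_j}$ and $e^{-a_j}$.*

*(b) If a unit $\sigma(a)$ uses exactly $x_1$ and $x_2$, then $1,\sigma(a),\sigma'(a),x_1\sigma'(a),x_2\sigma'(a)$ span all functions of $(x_1,x_2)$. Consequently $r$ is orthogonal to all functions of $(x_1,x_2)$.*

*(c) If a unit uses exactly $x_1$, then every small change of its bias and of its weight from $x_1$ can be completed to a small neutral move. Moreover, $r$ is orthogonal to all functions of $(x_1,x_i)$, for each $i\neq1$.*

*(d) If $h\ge2$ and no unit uses more than one input, then an arbitrarily small neutral move makes every unit use exactly one input.*

*Proof.* (a) If $v_j=0$, every change of $a_j$ is neutral, and (3) with Lemma 1 gives $r\equiv0$. The remaining assertions follow from (3) and the identities
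$$\sigma'(a)e^{a}=\sigma(a)-\sigma'(a),\qquad \sigma'(a)e^{-a}=1-\sigma(a)-\sigma'(a). \tag{4}$$

(b) Let $a=b+u_1x_1+u_2x_2$, and let $\rho(x_1,x_2)$ be orthogonal to the five functions. Then $\rho\sigma'(a)=\kappa x_1x_2$ for a constant $\kappa$. By (4),
$$0=\kappa\langle x_1x_2e^a\rangle=\kappa e^b\sinh u_1\sinh u_2,$$
so $\rho\equiv0$.

(c) The output of the unit is a non-constant affine function of $x_1$. A small change in it is therefore undone by adjusting its output weight and $c$. Hence $r$ is orthogonal to $\sigma'(a)$ and $x_i\sigma'(a)$ for an open set of affine functions $a$ of $x_1$. Now apply Lemma 1 with $d=1$.

(d) If all units are constant, give unit 1 a small weight from $x_1$. The derivatives of $F$ with respect to $c$ and $u_{21}$ are $1$ and $v_2\sigma'(b_2)x_1$. By the implicit function theorem these two weights can undo the change. So we may assume that some unit uses exactly one input $x_i$. Give every constant unit a small weight from $x_i$, and undo the change with $c$ and the output weight of that unit. ∎

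## The local minima of the XOR network

**Theorem 1.** *In the notation of [2, 8], the bad minima of $B(2,1)$ are exactly the points with*
$$w_1=w_2=0,\qquad \sigma\bigl(2w\sigma(-L_1)-L\bigr)=\tfrac12(t_1+t_2),\qquad 0<(t_1-t_2)\,w\sinh L_1<2K_1w^2 .$$
*They form a two-dimensional manifold with error $(t_1-t_2)^2/2$, whose closure contains the whole of Blum's line $L_1=w_1=w_2=0$, $\sigma(w-L)=\bar t$. For $m\ge2$, the network $B(2,m)$ has no bad minimum.*

*Proof.* Consider a bad minimum of $B(2,m)=N(C_2,m)$. If a unit used any input, Lemma 2(b) or (c) would give $r\equiv0$. So in every bad minimum all units are constant. By Lemma 2(d) this is impossible for $m\ge2$.

Let $m=1$. Then $\alpha=\beta=0$ and $v\ne0$, and $r\perp1$ forces $A\equiv A^*$. As coordinates on weight space take $v$, $b$ and
$$\eta=c+2v\sigma(b)-A^*,\qquad s=\alpha+\beta,\qquad d=\alpha-\beta .$$
On the two patterns with $\chi=1$ we have $D=\eta\pm2v\sigma'(b)s+v\sigma''(b)s^2+O(s^3)$. On the other two, $D=\eta+v\sigma''(b)d^2+O(d^4)$. Substitute this in (1) and use $\sigma''(b)=-2\sigma'(b)^2\sinh b$. The result is
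$$\frac{E-E_0}{q}=2q\eta^2+4v^2\sigma'(b)^2\bigl[(K_1-p)s^2+p\,d^2\bigr]+O(\|(\eta,s,d)\|^3),\qquad p=\frac{\tau\sinh b}{v},$$
locally uniformly in $(v,b)$ for $v\neq0$.

If $0<p<K_1$, the quadratic form is uniformly positive definite for nearby $(v,b)$. The point $\eta=s=d=0$ is then a local minimum. Conversely, if this point is a local minimum, so are the points $\eta=s=d=0$ with nearby $(v,b)$. Hence $0\le p\le K_1$ in a neighbourhood. As $p$ is strictly monotone in $b$, both inequalities are strict.

The condition $0<p<K_1$ is the inequality of the theorem. For each $v\ne0$ it holds for all small $b$ with the sign of $\tau v$. So the closure contains the points of Blum's line with $w\ne0$, and hence also the point with $w=0$. ∎

For $t_1=0.1$ and $t_2=0.9$, one such minimum is $w=1$, $w_1=w_2=0$, $L_1=-\tfrac12$, $L=2\sigma(\tfrac12)$.

## The proof that more blocks do not help for parity

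**Theorem 2.** *Let $n=3$ or $n\ge5$, and let $m\ge2$. Then $B(n,m)$ has a manifold of dimension $3m-1$ of non-global local minima with error $E_0$.*

*Proof.* Put
$$S_k(b,\alpha)=\tfrac12\bigl(\sigma^{(k)}(b+\alpha)-\sigma^{(k)}(b-\alpha)\bigr).$$
For $\beta=0$ a block equals a constant plus $S_0(b,\alpha)\sum_ix_i$. For small $\beta$ and $1\le k\le n$ we have, locally uniformly in $(b,\alpha)$,
$$\langle x_1\cdots x_k\,g\rangle=\beta^{k-1}\bigl(kS_{k-1}(b,\alpha)+O(\beta)\bigr). \tag{5}$$
To see this, expand the $i$-th sigmoid of the block in powers of $\beta$. The term of order $e$ is $\beta^e\sigma^{(e)}(b+\alpha x_i)(\sum_{l\ne i}x_l)^e/e!$. If $i\le k$, the first term that contributes has $e=k-1$, and it contributes $\beta^{k-1}S_{k-1}$. If $i>k$, only terms with $e\ge k$ contribute.

We use the two kinds of block in table 2. The values of $S_2$ follow from $\sigma''=\sigma(1-\sigma)(1-2\sigma)$. The point of the choice is that $S_0$ has opposite signs while $S_2$ has the same sign.

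**Table 2: Two kinds of block, both with $\beta=0$**

| Kind | $\sigma(b-\alpha)$ | $\sigma(b+\alpha)$ | $S_0$ | $S_2$ |
|---|---|---|---|---|
| I | 0.1 | 0.2 | $0.05$ | $0.012$ |
| II | 0.5 | 0.4 | $-0.05$ | $0.024$ |

Take block 1 of kind I with $v_1=M\tau$, where $M>0$. Take the other blocks of kind II with $v_j=M\tau/(m-1)$. Then $\sum_jv_jS_0(b_j,\alpha_j)=0$, so $A$ is constant. Choose $c$ such that $A\equiv A^*$.

Now vary all weights, and let $\|\beta\|^2=\sum_j\beta_j^2$. At the chosen point every product $\tau v_jS_2(b_j,\alpha_j)$ is positive. So (5) gives, in a neighbourhood of that point,
$$\tau\langle x_1x_2x_3D\rangle\ge c_1M\|\beta\|^2,\qquad |\langle\chi D\rangle|\le c_2M\|\beta\|^{n-1}, \tag{6}$$
with $c_1,c_2>0$ independent of $M$. For each $M$ we shrink the neighbourhood so that (2) applies and $\|\beta\|\le1$.

If $n=3$, then $\chi=x_1x_2x_3$. Both terms on the right of (2) are then non-negative, and $E\ge E_0$.

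If $n\ge5$, use $\langle D^2\rangle\ge\langle x_1x_2x_3D\rangle^2$. From (2) and (6),
$$E-E_0\ \ge\ 2^nq\,\bigl(\delta c_1^2M^2/\tau^2-|\tau|c_2M\bigr)\|\beta\|^4,$$
which is non-negative if $M$ was chosen large enough.

In both cases the point is a local minimum, and so is every nearby point with $\beta=0$ and $A\equiv A^*$. For $\beta=0$ the latter condition consists of two equations in $3m+1$ weights, which can be solved for $v_1$ and $c$. This gives the manifold. We saw above that $E_0$ is not the global minimum. ∎

For example, let $n=3$, $t_1=0.1$ and $t_2=0.9$. One block of each kind, with $v_1=v_2=1$ and $c=-1.8$, gives a local minimum with error $0.64$.

## The proof that three-bit parity has no bad minima without Blum's restriction

**Theorem 3.** *Let $n=3$ and $h\ge3$, and let $G$ be any group of permutations of the inputs. Then $N(G,h)$ has no bad minimum. For the trivial group, the bound $h\ge3$ cannot be lowered to $h\ge2$.*

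We exclude bad minima in three steps, according to the largest number of inputs that a unit uses. A final step treats $h=2$.

We first record a property of every bad minimum. The function $T=\sigma^{-1}(t)$ is a linear combination of $1$ and $\chi$, and $r$ has the same sign as $A-T$ on every pattern. So $\langle r(A-T)\rangle>0$. On the other hand, (3) gives $\langle r\rangle=0$ and $\langle rA\rangle=|G|\langle rF\rangle=0$. Therefore
$$\langle r\chi\rangle\ne0. \tag{7}$$

## Points with a unit that uses three inputs

Suppose that a bad minimum has a unit with $a=b+u\cdot x$ and $u_1u_2u_3\ne0$. We will show that this unit determines the form of $r$, and through $r$ the form of all other units.

By Lemma 2(a), $r\sigma'(a)$ is orthogonal to the affine functions, so it is $\chi$ times an affine function. Since $1/\sigma'(a)=2+2\cosh a$, we can write
$$r=\chi\,(\lambda_0+\lambda\cdot x)(1+\cosh a).$$
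Put $\theta_i=\tanh u_i$ and $C=\prod_i\cosh u_i$. Then $0<|\theta_i|<1$ and $e^{\pm u\cdot x}=C\prod_i(1\pm\theta_ix_i)$. The two conditions $r\sigma'(a)\perp e^{\pm a}$ become
$$\theta_1\theta_2\theta_3\Bigl(\pm\lambda_0+\sum_i\lambda_i/\theta_i\Bigr)=0.$$
Thus $\lambda_0=0$, and
$$r=\chi\,(\lambda\cdot x)(1+\cosh a),\qquad \sum_i\lambda_i/\theta_i=0,\qquad\lambda\ne0. \tag{8}$$

The factor $\chi\,(\lambda\cdot x)$ is unchanged under $x\mapsto-x$. If $b$ were zero, the same would hold for $r$, contradicting (7). So $b\ne0$. Let $X$ be the set of patterns with $r(x)\neq0$. Then $X=-X$, and on $X$
$$\frac{r(x)}{r(-x)}=\frac{\cosh^2\frac12(b+u\cdot x)}{\cosh^2\frac12(b-u\cdot x)}=\Bigl(\frac{1+y(x)}{1-y(x)}\Bigr)^2,\qquad y(x)=\tanh\frac b2\,\tanh\frac{u\cdot x}2 . \tag{9}$$
In particular $r(x)$ and $r(-x)$ have the same sign. Since $|y|<1$, the values of $y$ on $X$ are determined by $r$.

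*No unit is constant.* The odd part of $\cosh a$ under $x\mapsto -x$ is $C\sinh b\,(\sum_i\theta_ix_i+\theta_1\theta_2\theta_3\chi)$. With (8) this gives
$$\langle rx_1\rangle=C\sinh b\,(\lambda_1\theta_1\theta_2\theta_3+\lambda_2\theta_3+\lambda_3\theta_2)=C\sinh b\;\theta_2\theta_3\Bigl(\theta_1-\frac1{\theta_1}\Bigr)\lambda_1,$$
and similarly for $x_2$ and $x_3$. By Lemma 2(a), a constant unit would give $r\perp x_i$ for all $i$. Then $\lambda=0$, contrary to (8).

*No unit uses exactly one or two inputs.* Otherwise, by Lemma 2(b) or (c), $r$ is orthogonal to all functions of some pair of inputs, say $(x_1,x_2)$. Then $r$ changes sign when $x_3$ is flipped, so the ratio in (9) is unchanged by this flip. The same follows for $y$ on $X$. As $b\ne0$, this forces $u_3=0$, a contradiction.

So every unit uses three inputs. Because $r$ is invariant under $G$, the derivation of (9) applies to each of the functions $a_j\circ\pi$ with $\pi\in G$. All of them therefore have a non-zero bias and give the same function $y$ on $X$. For any one of them, with $\gamma=\tanh(b/2)$, the addition formula for $\tanh$ gives
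$$2\sigma(a)-1=\frac{\gamma+y/\gamma}{1+y}=\frac1\gamma+\frac{\gamma-1/\gamma}{1+y}.$$
Summing over the hidden layer, we obtain constants $k_0,k_1$ such that
$$A=k_0+\frac{k_1}{1+y}\quad\text{on }X. \tag{10}$$

Since $\langle r\rangle=0$, there are patterns $x,x'$ with $r(x)>0>r(x')$. Replacing $x'$ by $-x'$ preserves the sign of $r$ and reverses $\chi$. So we may assume $\chi(x)=\chi(x')$. As $r$ has the sign of $A-T$,
$$A(x)>T(x)=T(x')>A(x'),\qquad A(-x)>T(-x)=T(-x')>A(-x').$$
By (10), the first chain gives $k_1(y(x')-y(x))>0$. Since $y$ is odd, the second gives $k_1(y(x')-y(x))<0$. This is impossible, so in a bad minimum no unit uses three inputs.

## Points with a unit that uses two inputs

Suppose that in a bad minimum unit 1 uses exactly $x_1$ and $x_2$. By Lemma 2(b), $r$ is orthogonal to all functions of $(x_1,x_2)$.

*Every other unit uses $x_3$.* Suppose that unit $j$ does not. Replace $a_j$ by any nearby affine function of $(x_1,x_2)$. By Lemma 2(b) and the implicit function theorem, the change can be undone with $c,v_1,b_1,u_{11},u_{12}$. So (3) gives $r\perp x_3\sigma'(a)$ for an open set of affine functions $a$ of $(x_1,x_2)$. By Lemma 1, $r$ is also orthogonal to $x_3$ times any function of $(x_1,x_2)$. Hence $r\equiv0$, a contradiction.

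The same argument applies to any pair of inputs. So either one of the units 2 and 3 uses only $x_3$, or one of them uses $\{x_1,x_3\}$ and the other $\{x_2,x_3\}$. In both cases Lemma 2 shows that $r$ is orthogonal to all functions of any two inputs. Thus $r$ is a non-zero multiple of $\chi$.

Put $f=\tanh(a_1/2)=2\sigma(a_1)-1$, so that $\sigma'(a_1)=(1-f^2)/4$. The condition $r\perp x_3\sigma'(a_1)$ becomes
$$\langle x_1x_2f^2\rangle=0. \tag{11}$$
If also $\langle x_1x_2f\rangle=0$, the pairs $\{f(1,1),f(-1,-1)\}$ and $\{f(1,-1),f(-1,1)\}$ would have equal sums and equal sums of squares. They would then coincide, which forces $u_{11}u_{12}=0$. Hence $\langle x_1x_2f\rangle\ne0$. In particular $f$ is not odd, so $b_1\ne0$.

For $(\mu,\nu)$ near $(1,0)$ put $\tilde a=2\operatorname{artanh}(\mu f+\nu)$. This function of $(x_1,x_2)$ is affine exactly when $\langle x_1x_2\tilde a\rangle=0$. The equation holds at $(1,0)$, where its derivative with respect to $\mu$ is
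$$\Bigl\langle x_1x_2\frac{2f}{1-f^2}\Bigr\rangle=\langle x_1x_2\sinh a_1\rangle=\sinh b_1\sinh u_{11}\sinh u_{12}\ne0 .$$
So for every small $\nu\ne0$ there is a $\mu$ near 1 for which $\tilde a$ is affine. Now $\sigma(\tilde a)$ equals $\mu\sigma(a_1)$ plus a constant. Replacing $a_1$ by $\tilde a$ and $v_1$ by $v_1/\mu$, and adjusting $c$, is therefore a small neutral move. Condition (11) must hold again after this move. But
$$\langle x_1x_2(\mu f+\nu)^2\rangle=2\mu\nu\langle x_1x_2f\rangle\ne0 .$$
So in a bad minimum no unit uses two inputs.

## Points where every unit uses at most one input

Consider a bad minimum of the remaining kind. By Lemma 2(d) we may assume that every unit uses exactly one input. Let unit 1 use $x_1$. There are two cases.

1. One of the units 2 and 3 uses another input, say unit 2 uses $x_2$. By Lemma 2(c) and Lemma 1, a small neutral move makes $\sigma'(a_2)$ non-constant. The derivatives of $F$ with respect to $c,v_1,v_2,u_{21}$ are
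$$1,\quad\sigma(a_1),\quad\sigma(a_2),\quad v_2x_1\sigma'(a_2).$$

2. Units 2 and 3 both use $x_1$. In the same way we arrange that $\sigma'(a_2)$ is not a multiple of $\sigma'(a_3)$. The derivatives of $F$ with respect to $c,v_1,u_{22},u_{32}$ are
$$1,\quad\sigma(a_1),\quad v_2x_2\sigma'(a_2),\quad v_3x_2\sigma'(a_3).$$

In either case the four derivatives form a basis of the functions of $(x_1,x_2)$. Varying the four weights and $u_{12}$ changes $F$ only by such functions. By the implicit function theorem, an arbitrarily small neutral move therefore makes $u_{12}\ne0$. This produces a bad minimum in which unit 1 uses two inputs, which we have excluded. Hence $N(G,h)$ has no bad minimum for $h\ge3$.

## Points of the network with two hidden units

Finally, let $G$ be trivial and $h=2$. Take $a_j=b_j+\alpha_jx_1$ with the two parameter pairs of table 2, and take $v_1=v_2=M$. Then $\sigma(a_1)+\sigma(a_2)\equiv0.6$, and we choose $c$ such that $A\equiv A^*$. As functions of $x_1$, the derivatives $\sigma'(a_1)$ and $\sigma'(a_2)$ take the values $(0.09,0.16)$ and $(0.25,0.24)$. So they are linearly independent.

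Vary all weights, and put $\omega_i^2=u_{1i}^2+u_{2i}^2$ for $i=2,3$. Changing $x_i$ from $-1$ to $1$ changes $D$ by $2\sum_jv_ju_{ji}(\sigma'(a_j)+o(1))$. The mixed difference of $D$ in $x_2$ and $x_3$ is $O(M\omega_2\omega_3)$. Near the chosen point, therefore,
$$\langle D^2\rangle\ge c_3M^2(\omega_2^2+\omega_3^2),\qquad|\langle\chi D\rangle|\le c_4M\omega_2\omega_3,$$
with $c_3,c_4>0$ independent of $M$. By (2) the point is a bad minimum when $M$ is large. This completes the proof of Theorem 3. ∎

## Conclusion

For logistic units, squared error and desired outputs $0<t_1,t_2<1$ with $t_1\neq t_2$, the saddle point theorem of [8] does not extend to the stationary points in any neighbourhood of a point of Blum's line. Every such neighbourhood contains non-global local minima. For three-bit parity and every $m\ge3$, Blum's network with $3m$ hidden units has both exact solutions and non-global local minima. The convolutional and unrestricted networks on the same hidden units have no finite local minimum with positive error.

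The minima we found are not strict: scaling the output weights to zero, while adjusting $c$, is a path of constant error. They do trap gradient flow, however. Absil and Kurdyka [1] proved that every local minimum of a real analytic function is a Lyapunov stable equilibrium of its gradient flow. So each of our minima has an open neighbourhood of initial weights from which the error never drops below $E_0$.

We have not decided whether $B(4,m)$ has bad minima for all large $m$. For four bits the bound on $\langle\chi D\rangle$ in (6) is cubic, and the quartic term does not dominate it. We also make no claim about $B(n,1)$ for $n\ge3$, or about minima at infinite weights.
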